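# Inference from rank data generated by an unknown sorting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biernacki and Jacques model a ranking as the output of an insertion sort whose comparisons agree with a reference rank μ independently with probability π. We show that the algorithm need not be specified. Suppose that 1/2 < π < 1, that the m objects are presented in uniformly random order, and that judges never make a comparison whose result follows from their earlier answers. Then μ and π are identifiable whatever unknown algorithms the judges use, and pairwise majority recovers μ from O(m⁴ ln m/(2π−1)²) rankings. The exponent 4 is the best one valid for all π: for every ε > 0 and every fixed π close enough to 1, some randomized algorithm forces every estimator to use m^(4−ε) rankings. Conversely, among comparison laws on a continuous scale that favour the better object and stay away from 0 and 1, only a constant π makes the majority correct for every algorithm. The Bradley–Terry and Thurstone laws do not have this property.

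*Key words and phrases.* Rank data, noisy sorting, identifiability, majority rule, minimax sample size, paired comparisons.

## 1 Introduction

A statistician who collects rankings sees the conclusions of the judges, but not the work that led to them. Biernacki and Jacques [3] modelled this work. In their ISR model, a judge receives m objects in a latent random order and sorts them by insertion. Each comparison agrees with a reference rank μ with probability π. Unlike the parameters of many classical models [14], both parameters describe the judge directly.

This interpretation appears to depend on a guess, since nobody observes that judges sort by insertion. The discussion in [3] proposes a family of models, one for each sorting algorithm, and expects their properties to require separate proofs. There is also a more basic difficulty. Even if each model were identifiable, two algorithms could explain the same data with different values of (μ, π).

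Later work has treated specified algorithms. El Mesaoudi-Paul, Hüllermeier and Busa-Fekete [7] develop likelihood inference for insertion sort and Quicksort with pair-dependent probabilities. Ailon [1] shows that Quicksort preserves Bradley–Terry pairwise probabilities, and Maystre and Grossglauser [15] aggregate repeated Quicksort runs by majority. The errors of a single Quicksort run are analysed in [2, 9]. In the algorithmic theory of noisy sorting [4, 8], the comparisons themselves are observed.

Two other lines of work are related. In voting theory, majority rules are known to recover the centre of a Mallows model [17, 5]. For randomly seeded knockout tournaments, Chung and Hwang [6] and Israel [12] study whether stronger players win more often. To our knowledge, no earlier result covers rankings produced by an arbitrary unknown sorting algorithm.

We determine what can be inferred in that situation, for algorithms without redundant comparisons and uniformly random presentation orders. Section 2 shows that (μ, π) is identifiable over the whole family. Section 3 gives estimators that do not use the algorithm, and finds the best exponent of m, valid for all π, for the number of judges they need. Section 4 shows that the constant reliability assumed in [3] is characterized by this robustness. Section 5 is a short illustration and Section 6 lists open questions. The longer proofs are in the appendices.

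## 2 A model with an unspecified sorting algorithm

### 2.1 Sorting mechanisms

Let $\mathscr P_m$ be the set of orderings of $m\ge2$ objects. For $x\in\mathscr P_m$, the object in place $i$ is $x_i$, and $a<_xb$ means that $a$ precedes $b$.

A *sorting algorithm* works on the positions of a presentation order $y$. Using the answers received so far, it selects two positions whose order does not follow from these answers by transitivity, and asks which object comes first. It stops when the answers determine an ordering $x$. Straight insertion, binary insertion, merge sort and Quicksort are examples. So is any other comparison sort, if deducible comparisons are answered by deduction.

A *mechanism* $M$ is a probability distribution on sorting algorithms. This covers randomized algorithms, as well as populations whose members sort in different ways.

Each judge independently draws an algorithm from $M$ and an independent uniform $y$. Each answer agrees with $\mu$ with probability $\pi\in(\frac12,1)$, independently of the past. Only $x$ is recorded. Its law is written $\mathrm p(x;\mu,\pi,M)$, or $\mathrm p(x)$. Throughout,
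$$q=1-\pi,\qquad \rho=2\pi-1 .$$

We call $\mu_k$ and $\mu_{k+1}$ *neighbours*. Let $c_k$ be the probability that the judge compares them, and let $c=\min_kc_k$. These numbers do not depend on $\mu$. Since the first comparison concerns a uniform pair,
$$c\ge\binom m2^{-1}.\tag{2.1}$$

### 2.2 Properties common to all mechanisms

Put $P_{ab}=\mathbb P(a<_xb)$ and $P_{aa}=\frac12$.

**Theorem 1.** *The following hold for every mechanism.*

1. *(Stochastic transitivity.) If $a<_\mu b$, then $P_{az}\ge P_{bz}$ for every object $z$. For $i\le k<j$,*
$$P_{\mu_i\mu_j}\ \ge\ P_{\mu_k\mu_{k+1}}=\tfrac12(1+\rho c_k).$$
2. *(Reliability.) Given that $\mu_k$ and $\mu_{k+1}$ occupy consecutive places in $x$, they are in the correct order with probability exactly $\pi$.*
3. *(Identifiability.) If $\mathrm p(\cdot\,;\mu,\pi,M)=\mathrm p(\cdot\,;\mu',\pi',M')$ with $\pi,\pi'\in(\frac12,1)$, then $(\mu,\pi)=(\mu',\pi')$.*

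Standard models therefore find the right order even when they are misspecified.

**Corollary 1.** *Fit the Mallows Φ model (with nonnegative precision), the Bradley–Terry–Mallows model or the Plackett–Luce model by maximum likelihood to $n$ rankings from any mechanism. Almost surely, for all large $n$, the fitted order of the objects is $\mu$.*

Both results are proved in Appendix A. The proof uses an exchange argument of the kind developed for functions decreasing in transposition [11].

**Remark.** The reliability may vary with the judge, the step and the past answers, provided that it does not depend on the identities of the objects and stays in $[\pi_0,1)$ with $\pi_0>\frac12$. The same proof then gives Corollary 1, the first assertion of part 1, and $P_{\mu_i\mu_j}\ge\frac12(1+(2\pi_0-1)c_k)$. This includes the tiring judge suggested in [3].

## 3 Estimation without knowledge of the mechanism

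### 3.1 The reference rank

Let $\hat\mu$ order the objects by the number of pairwise majority contests that they win among $n$ rankings. As a benchmark, consider an observer who knows $\pi$ and sees each judge's algorithm, presentation order and answers. Let $n_0$ be the least number of judges with which this observer can recover every $\mu$ with probability at least $3/4$.

**Theorem 2.** *For every mechanism,*
$$\mathbb P(\hat\mu\ne\mu)\le\binom m2e^{-n\rho^2c^2/2}.\tag{3.1}$$
*This probability is at most $\delta$ if $n\ge m^4\ln(m^2/\delta)/(2\rho^2)$. It is at most $1/4$ if $n\ge8n_0^2\ln(2m^2)/\rho^2$.*

*Proof.* By Theorem 1, each pair is correctly ordered with probability at least $(1+\rho c)/2$. Hoeffding's inequality [10] and a union bound give (3.1), as in [5]. The second assertion follows from (2.1).

Choose $k$ with $c_k=c$, and obtain $\mu'$ by exchanging $\mu_k$ and $\mu_{k+1}$. The complete records of a judge under $\mu$ and $\mu'$ can be coupled to agree unless this pair is compared. The observer thus errs with probability at least $(1-nc)/2$ under one of the two hypotheses. Hence $n_0\ge1/(2c)$, and (3.1) gives the last assertion. □

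Up to the factor $8\rho^{-2}\ln(2m^2)$, hiding the entire sorting process therefore at most squares the required sample size. The next result improves (2.1) for judges who make few comparisons or many errors.

**Proposition 1.** *Let $\bar A$ be the expected number of comparisons. Put $h=-\pi\ln\pi-q\ln q$ and $\gamma(\pi)=4\ln(\pi/q)/h$. Then*
$$c\ \ge\ \frac2m\Big(\frac q\pi\Big)^{4\bar A/(m-1)}\ \ge\ 2m^{-1-\gamma(\pi)}.$$

The proof is in Appendix A. Under the ISR model, each comparison ends the current insertion with probability at least $q$, so $\bar A\le(m-1)/q$. For fixed $\pi$, majority then needs $O(m^2\ln m)$ judges.

### 3.2 The reliability

Let $N$ count the couples (judge, odd $k$) for which $\mu_k$ and $\mu_{k+1}$ are consecutive in the judge's ranking. Let $N^+$ count those in which their order is correct.

**Proposition 2.** *For every mechanism, the law of $N^+$ given $N$ is binomial $(N,\pi)$. Moreover, $N$ stochastically dominates a binomial $(n,1/(m(m-1)))$ variable.*

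See Appendix A for the proof. We estimate $\pi$ by $\hat\pi=N^+/N$, computed with $\hat\mu$ in place of $\mu$. An exact binomial confidence interval loses at most $\mathbb P(\hat\mu\ne\mu)$ of its coverage through this substitution.

### 3.3 The exponent 4 cannot be lowered

Bound (2.1) uses only the first comparison of each judge, so one might expect a complete sort to do much better. This is false in general.

**Theorem 3.** *Let $0<\varepsilon<1$ and fix $\pi$ with $1-4^{-1-1200/\varepsilon}\le\pi<1$. For every large $m$ there is a mechanism under which every estimator $\tilde\mu$ based on $n\le m^{4-\varepsilon}$ rankings satisfies*
$$\max_\mu\mathbb P(\tilde\mu\ne\mu)\ge\tfrac12-o(1)\qquad(m\to\infty).$$
*This holds even if the estimator knows $M$, $\pi$ and all presentation orders.*

The mechanism is constructed in Appendix B. It first recognizes the objects near the middle of $\mu$, using comparisons whose participants are hard to identify from the output. It then uses its own errors to insert other objects between them. Their order follows by transitivity, and they need not be compared again.

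Let $n^*(m,\pi)$ be the least $n$ for which some estimator has error at most $1/4$ for all $\mu$ and $M$. Theorems 2 and 3 and Proposition 1 give
$$\lim_{\pi\to1}\ \liminf_{m\to\infty}\frac{\ln n^*(m,\pi)}{\ln m}=4,\qquad \limsup_{m\to\infty}\frac{\ln n^*(m,\pi)}{\ln m}\le\min\{4,\,2+2\gamma(\pi)\}.$$

**Remarks**

- Since $\gamma(\pi)\to0$ as $\pi\to\frac12$, very reliable judges have a larger worst-case exponent than nearly random ones.
- The square in Theorem 2 cannot be replaced by a smaller power for all $\pi$. Indeed $n_0=O(m^2\ln m)$ for fixed $\pi$, because the observer can take pairwise majorities among the judges' first comparisons.

## 4 A characterization of constant reliability

Many paired comparison models make distant objects easier to compare than close ones. We ask whether the conclusions above extend to them.

Give each object $a$ a value $u_a\in[0,1]$, with smaller values ranked first. A *comparison law* is a Borel function $W$ on $[0,1]^2$ such that
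$$W(u,v)+W(v,u)=1,\qquad W(u,v)>\tfrac12\ \text{ for }u<v,\qquad \sup W<1 .$$
When $a$ and $b$ are compared, $a$ is declared first with probability $W(u_a,u_b)$, independently of the past. Call $W$ *robust* if, for every $m$, every mechanism and almost every $(u_1,\dots,u_m)$, we have $P_{ab}\ge\frac12$ whenever $u_a<u_b$.

**Theorem 4.** *A comparison law is robust if and only if there is a constant $\pi$ with $W(u,v)=\pi$ for almost all $u<v$.*

*For every other comparison law there are $\kappa>0$ and mechanisms $M_m$ with the following property. For independent uniform values and all large $m$, the expected proportion of pairs with $u_a<u_b$ and $P_{ab}<\frac12$ is at least $\kappa$.*

The proof is in Appendix C. The second assertion applies to the Bradley–Terry law $W(u,v)=(1+e^{\beta(u-v)})^{-1}$ for every $\beta>0$, and to its Thurstone analogue. Under these laws, some mechanism makes even an infinite panel of judges misorder a positive proportion of pairs. The good behaviour found in [1, 15] thus depends on the choice of algorithm.

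## 5 Numerical illustration

The table uses the two quiz data sets of [3, Table 6], under the assumption of uniform presentation made there. For each $k$, it gives the number of judges who put $\hat\mu_k$ immediately before $\hat\mu_{k+1}$, out of those who put the two objects in consecutive places.

| Data | $\hat\mu$ | $k=1$ | $k=2$ | $k=3$ | $\hat\pi$ | ISR estimate of $\pi$ |
|---|---|---|---|---|---|---|
| Football | (1,2,4,3) | 20/24 | 22/39 | 20/22 | 0.87 | 0.83 |
| Cinema | (4,3,2,1) | 12/19 | 17/31 | 14/17 | 0.72 | 0.72 |

Both reference ranks agree with the ISR fits. By Theorem 1, the three ratios in a row estimate the same number under every mechanism. The low middle ratio for Football, which concerns Germany and Italy, suggests that changing the algorithm would not remove the lack of fit reported in [3].

## 6 Discussion

The parameters introduced in [3] keep their meaning when insertion sort is replaced by any mechanism of Section 2.1. Theorem 4 shows that the choice of comparison law matters more than the choice of algorithm.

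The mechanisms in Theorems 3 and 4 establish the limits of general guarantees and are not proposed as descriptions of human judges. We have not determined the exponent of $n^*(m,\pi)$ at a given $\pi$. Non-uniform presentation orders and populations with several reference ranks also remain to be studied when the mechanism is unknown.

## A. Proofs of the general properties

A complete sequence of answers to an algorithm will be called a *run*. It determines an order of the positions. It also determines a graph $G$ on the output places, where $(i,j)\in G$, for $i<j$, if the positions finally placed $i$th and $j$th were compared. Every $(i,i+1)$ belongs to $G$, because the order of consecutive places cannot be deduced by transitivity.

For a given run and a given $x$, exactly one $y$ produces $x$. Let $\nu_G$ be the number of runs with graph $G$, averaged over $M$. The joint law of $x$ and $G$ is then
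$$\mathrm p(x,G)=\frac{\nu_G}{m!}\prod_{(i,j)\in G}\varphi(x_i,x_j),\qquad\varphi(a,b)=\begin{cases}\pi&\text{if }a<_\mu b,\\ q&\text{otherwise.}\end{cases}\tag{A.1}$$
In particular, $\mathrm p(x)>0$ for all $x$.

**Lemma 1.** *Let $a=\mu_k$, $b=\mu_{k+1}$ and $a<_xb$. Obtain $x'$ from $x$ by exchanging $a$ and $b$. Then*
$$\mathrm p(x)-\mathrm p(x')=\rho\,\mathbb P\big(\text{the output is $x$ or $x'$, and $a,b$ are compared}\big).$$
*If $a$ and $b$ are consecutive in $x$, then $\mathrm p(x)/\mathrm p(x')=\pi/q$.*

*Proof.* Let $i<j$ be the places of $a$ and $b$. Every other object lies on the same side of both in $\mu$. The exchange therefore changes no factor of (A.1), except that the factor of $(i,j)$, if present, changes from $\pi$ to $q$. Sum over $G$. When $j=i+1$, this factor is always present. □

*Proof of Theorem 1.* Keep the notation of Lemma 1. Summing over $x$ gives $P_{ab}-P_{ba}=\rho c_k$. For $z\notin\{a,b\}$, the lemma gives
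$$P_{az}-P_{bz}=\mathbb P(a<_xz<_xb)-\mathbb P(b<_xz<_xa)\ge0 .$$
The inequality $P_{az}\ge P_{bz}$ also holds for $z\in\{a,b\}$, since $P_{ab}\ge\frac12$. Thus $P_{\mu_i\mu_j}$ is nonincreasing in $i$. By complementation it is nondecreasing in $j$, which proves part 1.

Part 2 follows from the last assertion of Lemma 1. By part 1 and (2.1), $\mu$ is the strict majority order of $\mathrm p$. Part 2 then determines $\pi$, which proves part 3. □

*Proof of Corollary 1.* Almost surely, all empirical majorities eventually agree with $\mu$. Then $\mu$ uniquely minimizes the total Kendall distance to the data. This settles the Mallows model.

For the other two models, the log-likelihoods of one ranking are
$$\ell(x;\theta)=\sum_i(m-i)\theta_{x_i}-\ln C(\theta)\quad\text{and}\quad\ell(x;\theta)=\sum_i\Big(\theta_{x_i}-\ln\sum_{j\ge i}e^{\theta_{x_j}}\Big),$$
where $C(\theta)$ is a normalizing constant. On $\sum_a\theta_a=0$, both are nonpositive and strictly concave, and $\min_x\ell(x;\theta)\to-\infty$ as $|\theta|\to\infty$. Since $\mathrm p>0$, the function $\mathbb E\ell$ has a unique maximizer $\theta$, to which the estimates converge almost surely. It suffices to show that $\theta_a>\theta_b$ for $a=\mu_k$ and $b=\mu_{k+1}$.

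If $\theta_a<\theta_b$, then $\ell(x';\theta)>\ell(x;\theta)$ whenever $a<_xb$. Exchanging the two parameters increases $\mathbb E\ell$ by
$$\sum_{x:\,a<_xb}\big(\mathrm p(x)-\mathrm p(x')\big)\big(\ell(x';\theta)-\ell(x;\theta)\big)>0,$$
a contradiction. If $\theta_a=\theta_b$, then $\Delta=\partial_a\ell-\partial_b\ell$ satisfies $\Delta(x)=-\Delta(x')>0$ for $a<_xb$. Lemma 1 gives $\mathbb E\Delta>0$, contradicting stationarity. □

*Proof of Proposition 1.* Fix $k$ and $i<m$. Given $x$, put $\mu_k$ and $\mu_{k+1}$ in places $i$ and $i+1$, and the other objects in the other places. Do so while preserving the relative $\mu$-order of the occupants within each of these two sets of places. This map is $\binom m2$-to-one.

Only the factors of (A.1) incident to $i$ or $i+1$ can change, and each is multiplied by at least $q/\pi$. Writing $d_i$ for the degree of $i$ in $G$, we obtain
$$\mathbb P\big(\{x_i,x_{i+1}\}=\{\mu_k,\mu_{k+1}\}\big)\ge\binom m2^{-1}\mathbb E\,(q/\pi)^{d_i+d_{i+1}}.$$
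These events are disjoint as $i$ varies, and each implies that the neighbours were compared. Since $\sum_{i<m}(d_i+d_{i+1})\le4|G|$, summation and Jensen's inequality give the first bound.

Given the algorithm and $y$, each successive answer has conditional entropy $h$, and there are $m!$ runs. The chain rule yields $h\bar A\le\ln m!\le(m-1)\ln m$, which gives the second bound. □

*Proof of Proposition 2.* The pairs with odd $k$ are disjoint. Exchanging one that is consecutive does not affect which of them are consecutive. By Lemma 1, on each orbit of these exchanges the orientations are independent and correct with probability $\pi$. This proves the first assertion.

Lemma 1 also shows that $\mathbb P(x_1=\mu_k)$ is nonincreasing in $k$, and that $\mathbb P(x_1=\mu_1,x_2=\mu_k)$ is nonincreasing in $k\ge2$. Hence $\mathbb P(x_1=\mu_1,x_2=\mu_2)\ge1/(m(m-1))$. □

## B. Proof of Theorem 3

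### B.1 Two tools

*Completion* means repeatedly comparing the lexicographically first pair of positions whose order is still undetermined.

**Lemma 2.** *Suppose that every possible sequence of answers to a finite comparison procedure is compatible with some total order. Then the procedure, followed by completion, is a sorting algorithm.*

*Proof.* If it asked a question whose answer was already implied, the opposite answer would create a cycle. □

Let $s_1,\dots,s_{2r}$ be a segment of an already sorted chain. To *park* an object $z$ in this segment, first compare it with $s_r$. If $z$ is declared later, continue with $s_{r+1},s_{r+2},\dots$ until it is declared earlier or the segment ends. Otherwise proceed symmetrically with $s_{r-1},s_{r-2},\dots$.

The answers are always compatible with inserting $z$ inside the segment or at one of its ends. Parking *succeeds* if both kinds of answer occur, so that $z$ lies between two members of the segment. Failure requires the first $r$ answers to be of the same kind, which proves the following.

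**Lemma 3.** *If each possible answer has conditional probability at most $\bar\pi<1$, parking fails with probability at most $2\bar\pi^{\,r}$, whatever the true order of the objects.*

### B.2 The mechanism

Set
$$\alpha=\frac\varepsilon{100},\quad L=\lfloor\alpha\log_4m\rfloor,\quad D=4^L,\quad\eta=D^{-3},\quad T=D^7,\quad R=\lfloor m/D^{15}\rfloor .$$
Then $m^\alpha/4\le D\le m^\alpha$, and the assumption on $\pi$ gives
$$\mathbb P\big(\mathrm{Bin}(L,q)\ge L/2\big)\le(4q)^{L/2}\le D^{-6/\alpha}=O(m^{-6}).\tag{B.1}$$
Implied constants may depend on $\varepsilon$ and $\pi$.

Split the positions into halves I and II, whose sizes differ by at most one. Stages 1 and 2 are performed separately in each half. If there are too few pivots or spacers to start a stage, go directly to Stage 4.

**Stage 1: finding pivots.** Reserve $D^5(T+1)$ disjoint *pools* of $R$ positions each, at most $2m/D^3$ positions in all. Group them into $D^5$ *stars*, each with one central pool and $T$ outer pools. Independently draw a uniform *delegate* from every pool. These draws are the only randomness of the mechanism.

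In each star, compare the central delegate, called the *centre*, with every outer delegate. Let $F$ be the proportion of outer delegates declared earlier than the centre, and put $\hat t=(F-q)/\rho$. The star is

- *low* if $\hat t\in[\frac12-4\eta,\frac12-2\eta]$;
- *high* if $\hat t\in[\frac12+2\eta,\frac12+4\eta]$;
- *rejected* otherwise.

**Stage 2: screening.** Take a complete binary tree of depth $2L$. Give its $D-1$ internal nodes distinct *pivots*, using centres of the first available low stars on the first $L$ levels and centres of the first available high stars on the others. Send each unreserved object from the root to a leaf. It turns left when declared earlier than the current pivot, and right otherwise.

An object is a *suspect* if it is reserved, or if it turns right at least $L/2$ times on the first $L$ levels and left at least $L/2$ times on the last $L$ levels.

The *spacers* are the objects in the rightmost leaf of half I and in the leftmost leaf of half II. They are not suspects. Sort each of these two sets by insertion, obtaining chains $S_{\rm I}$ and $S_{\rm II}$.

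Define the *layout* of a half by listing:

1. the outer pools whose delegate was declared earlier than its centre;
2. the members of central pools other than the pivots;
3. the leaves and pivots of the tree, from left to right;
4. the remaining outer pools.

Break ties by presentation position. Then move the chain $S_{\rm I}$ to the end of its layout, and $S_{\rm II}$ to the beginning of its layout. Each layout agrees with all answers obtained in its half.

**Stage 3: separating the suspects.** Let $s$ be the last member of $S_{\rm II}$. Park the suspects of half I, in layout order, in successive disjoint segments of length $D$ of $S_{\rm II}\setminus\{s\}$. Then park $s$, followed by the suspects of half II in layout order, in successive disjoint segments of length $D$ of $S_{\rm I}$.

**Stage 4.** Perform completion.

We check the hypothesis of Lemma 2. After Stage 1 the comparisons form a forest, and after Stage 2 they agree with the layouts. For any answers in Stage 3, merge the layout of $\mathrm I\setminus S_{\rm I}$ with $S_{\rm II}\setminus\{s\}$, putting each parked object in its indicated gap. This is possible because the indicated gaps are nondecreasing along the layout. In the same way, merge the layout of half II from $s$ onward with $S_{\rm I}$. The first merged list followed by the second agrees with every answer. We have therefore defined a mechanism.

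### B.3 The typical run

Take $\mu=(1,\dots,m)$, $a=\lfloor m/2\rfloor$ and $b=a+1$. Obtain $\mu'$ by exchanging $a$ and $b$. Write $t(z)=z/m$, and call an event *negligible* if its probability is $O(m^{-5})$ under both hypotheses. We use the usual Hoeffding and Chernoff bounds, which also hold for sampling without replacement [10].

Because $y$ is uniform, the delegates form a uniform sample of distinct objects. As $T\eta^2=D$, a centre $z$ satisfies $|\hat t-t(z)|\le\eta/2$ except with probability $e^{-\Omega(D)}$. In each half, the expected number of centres with $t$ within $\eta/2$ of $\frac12-3\eta$ is asymptotic to $D^2$, and likewise for $\frac12+3\eta$.

Outside a negligible event, each half thus has at least $D$ low and $D$ high stars. Their centres satisfy $t\in(\frac12-5\eta,\frac12-\eta)$ and $t\in(\frac12+\eta,\frac12+5\eta)$ respectively. In particular, neither $a$ nor $b$ is the centre of a low or high star.

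Given such pivots, $a$ or $b$ can avoid being a suspect only by suffering at least $L/2$ errors in one of the two groups of $L$ levels. An unreserved object with $|t-\frac12|\ge5\eta$ can become a suspect only in the same way. By (B.1), the union of these events is negligible. Outside it, $a$ and $b$ are suspects, and each half has at most $13m/D^3$ suspects.

With negligible exception, each half also has at least $m/5$ unreserved objects on either side of the band $|t-\frac12|<5\eta$. Each of these independently reaches the corresponding extreme leaf with probability $\pi^{2L}\ge1/D$. Hence, with negligible exception, both chains have at least $m/(10D)$ members. This exceeds the $O(m/D^2)$ needed in Stage 3. By Lemma 3, failure of any parking is negligible too.

When all these events hold, the answers of Stages 2 and 3 order the suspects of half I as in their layout, then $s$, then the suspects of half II as in their layout. This has two consequences.

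- All answers of Stage 1 follow from those of Stages 2 and 3.
- The objects $a$ and $b$ are not compared after Stage 1. Every comparison in Stages 2 and 3 involves a pivot or a spacer, and their order is determined before Stage 4.

### B.4 The information in one ranking

For probability distributions on a finite set, put $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. We use standard facts about the Hellinger distance $H$ (see [16, Chap. 2]). It cannot increase under a Markov kernel, its square is at most twice the total variation distance, and the total variation distance between $n$-fold products is at most $\sqrt n\,H$.

Let $Z$ consist of $y$, the answers of Stage 1 indexed by pool, and the centres of the low and high stars. Stages 2 and 3 use the past only through $Z$.

Starting from $Z$, simulate Stages 2 to 4 with comparisons governed by $\mu$, ignoring the relations from Stage 1 during completion. This defines a single Markov kernel. By the two consequences above, under either hypothesis its output can be coupled with the true output so that they differ with negligible probability. If $H_{y,x}$ and $H_Z$ denote the distances between the two hypotheses for the indicated observations, then
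$$H_{y,x}\le H_Z+O(m^{-5/2}).\tag{B.2}$$

The quantity $H_Z^2$ is the average over $y$ of the squared conditional distances. Given $y$, the stars are independent. Their laws are the same under both hypotheses unless one of $a,b$ lies in a central pool $C$ and the other in an outer pool of the same star. Suppose that $a\in C$; the other case is symmetric.

Given centre $z\in C$, the answers $\omega\in\{0,1\}^T$ of this star have a product law $Q_z$ under $\mu$, with parameters
$$r_j(z)=q+\frac\rho R\,\#\{v\text{ in outer pool }j:\ v<z\}\in[q,1-q].$$
Write $Q'_z$ for the law under $\mu'$. Only one parameter of $Q_a$ changes, by $\rho/R$, and the other $Q_z$ do not change. For the mixtures $Q=R^{-1}\sum_{z\in C}Q_z$ and $Q'=R^{-1}\sum_{z\in C}Q'_z$, we get
$$|Q'(\omega)-Q(\omega)|\le\frac{Q_a(\omega)}{qR^2}.\tag{B.3}$$

Since the outer pools are disjoint, $\sum_j|r_j(z)-r_j(a)|\le|z-a|/R$. For $|z-a|\le qR/2$, it follows that
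$$Q_z(\omega)\ge Q_a(\omega)\prod_j\Big(1-\frac{|r_j(z)-r_j(a)|}q\Big)\ge\frac12Q_a(\omega).$$
The expected number of such objects in any fixed pool is asymptotic to $qR^2/m$, which grows as a positive power of $m$. Except for a negligible set of $y$, every pool contains at least $qR^2/(2m)$ of them. Then
$$Q(\omega)\ge\frac{qR}{4m}\,Q_a(\omega).\tag{B.4}$$

By (B.3) and (B.4), the values of $\omega$ for which the star is rejected contribute at most
$$\sum_\omega\frac{(Q'(\omega)-Q(\omega))^2}{Q(\omega)}\le\frac{4m}{q^3R^5}$$
to the squared conditional distance.

For the other values of $\omega$, the centre is recorded in $Z$, and the two laws differ only when it equals $a$. Their contribution is at most the sum, over the two hypotheses, of the probability that $a$ is the centre of a low or high star. Its average over $y$ is $O(m^{-5})$.

Together with (B.2), this gives $H_{y,x}^2=O(m^{-4+75\alpha})$. For $n\le m^{4-100\alpha}$, the total variation distance between the two samples tends to zero. Any estimator therefore errs with probability at least $\frac12-o(1)$ under $\mu$ or $\mu'$. □

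## C. Proof of Theorem 4

A constant law is robust by Theorem 1. For the converse, take the values $U_1,\dots,U_m$ independent and uniform.

### C.1 From small experiments to rankings

Fix $k\ge1$. In a group of $k+1$ objects, compare the first with each of the others. A *marking rule* marks some members of the group according to the answers, subject to one condition: an object declared earlier than a marked object must be marked. Let $f(u)$ be the probability that a uniformly chosen member is marked, given that its value is $u$.

**Lemma 4.** *For every marking rule there are mechanisms $M_m$ such that, uniformly in $u$ and $v$,*
$$\mathbb P(1<_x2\mid U_1=u,\,U_2=v)\longrightarrow\tfrac12+\tfrac12\big(f(u)-f(v)\big).$$

*Proof.* Let $r=\lfloor m^{1/3}\rfloor$. Sort the first $4r^2(k+1)=o(m)$ positions into a chain. Divide the chain into $2r$ blocks, each made of $k+1$ segments of length $2r$. Divide the remaining positions into groups of size $k+1$, leaving at most $k$ aside, and run the experiment in every group.

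Each group draws an independent uniform $J\in\{1,\dots,r\}$. Park its marked members in block $J$ and its unmarked members in block $r+J$. Use distinct segments within the group, in an order compatible with its answers. The condition on marking makes this possible. Then perform completion.

Inserting all parked objects in their indicated gaps, with ties broken first by segment, gives a total order compatible with the answers preceding completion. Lemma 2 therefore applies.

With probability $1-o(1)$, objects 1 and 2 are in different groups. Given this, their marks are independent, with probabilities $f(u)$ and $f(v)$. With probability $1-o(1)$ their groups draw different $J$ and, by Lemma 3 with $\bar\pi=\sup W$, both parkings succeed. If exactly one object is marked, it then comes first. Otherwise the two values of $J$ decide, with equal chances. The limit is
$$f(u)(1-f(v))+\tfrac12\big[f(u)f(v)+(1-f(u))(1-f(v))\big],$$
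which equals the stated expression. □

Suppose that some rule has $f(u)<f(v)$ on a set of pairs $u<v$ of positive measure. For some $\delta>0$, the gap is at least $4\delta$ on a subset of positive measure. On this subset, for large $m$,
$$\mathbb E\big[P_{12}\mid U_1=u,\,U_2=v\big]\le\tfrac12-\delta,$$
where $P_{12}$ is computed given all the values. Thus $P_{12}<\frac12$ with conditional probability at least $2\delta$. By symmetry between pairs, the second assertion of Theorem 4 holds, and $W$ is not robust.

It remains to show that $W$ is almost everywhere constant on $\{u<v\}$ if
$$f(u)\ge f(v)\quad\text{for every marking rule and almost all }u<v.\tag{C.1}$$

### C.2 Solving the resulting equations

We recover $W$ from moments of its degree function, a technique familiar from graph limits [13]. Put $d(u)=\int_0^1W(u,v)\,dv$.

First take $k=1$ and mark the object declared earlier. Then $f=d$, so (C.1) shows that $d$ is nonincreasing on its Lebesgue points.

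Next, for any $k$, mark the whole group if its first member is declared earlier than all the others, and mark nobody otherwise. The complementary rule is also a marking rule. Applying (C.1) to both shows that
$$(k+1)f(u)=d(u)^k+k\int_0^1W(w,u)\,d(w)^{k-1}\,dw$$
is almost everywhere constant.

Choose a set $E$ of full measure on which $d$ is nonincreasing and all these identities hold. For $u<v$ in $E$ and every polynomial $g$, they give
$$\int_0^1\big(W(w,v)-W(w,u)\big)\,g(d(w))\,dw=\int_{d(v)}^{d(u)}g(s)\,ds.\tag{C.2}$$
Finite signed measures on $[0,1]$ are determined by their moments, so (C.2) holds for all bounded Borel $g$.

We claim that $d$ is strictly decreasing on $E$. Otherwise one of its level sets agrees, up to a null set, with an interval $I$ of positive length. Take for $g$ the indicator of that level. Then (C.2) shows that $\int_I(W(w,v)-\frac12)\,dw$ is constant for $v\in E$. Averaging over $v\in I$ and using antisymmetry, we see that the constant is zero.

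Now integrate over $v$ in the left half $I'$ of $I$. The contribution of $w\in I'$ vanishes by antisymmetry. The contribution of $w\in I\setminus I'$ is strictly negative, since $W(w,v)<\frac12$ for $w>v$. This contradiction proves the claim.

Fix $u<v$ in $E$, and let $I$ be a closed interval with endpoints in $E$, disjoint from $[u,v]$. Take for $g$ the indicator of the interval between the images under $d$ of the endpoints of $I$. By strict monotonicity, (C.2) becomes
$$\int_I\big(W(w,v)-W(w,u)\big)\,dw=0 .$$
Hence $W(w,u)=W(w,v)$ for almost every $w\notin[u,v]$.

By Fubini's theorem, for almost every $w$, the function $W(w,\cdot)$ is almost everywhere constant on each of $(0,w)$ and $(w,1)$. Since $W(u,v)=1-W(v,u)$, there are functions $\psi_1,\psi_2$ with
$$\psi_1(u)=W(u,v)=\psi_2(v)\qquad\text{for almost all }u<v .$$
On each rectangle $(0,t)\times(t,1)$, this forces $W$ to be almost everywhere constant. Any two such rectangles overlap in positive measure, and those with rational $t$ cover $\{0<u<v<1\}$. The constant is therefore the same throughout. □
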